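# Token-Based Load Balancing with Insensitivity Within Each Job Type

Claude

*Autonomous unpublished manuscript*

## Abstract

The jobs of a data center come in types, which differ both in the servers they may use and in their size distributions. Comte's token mechanism balances load without knowing arrival rates or server capacities, and it is insensitive to the size distribution within each assignment class. Its insensitivity within each job *type* was left open. We show that this property fails unless the compatibility sets of the types are pairwise equal or disjoint, and we propose a token mechanism that has it on every compatibility graph. The mechanism is randomized, has finitely many states, runs each job on one processor-sharing server, and depends only on the graph and a tolerance $\varepsilon$. When the types have a common mean size, its stationary average blocking probability is within $\varepsilon$ of the max-flow ideal for all arrival rates and capacities. It uses many tokens, but no finite-state balancer with the same properties can make do with a number polynomial in the pool size and $1/\varepsilon$. When the means are arbitrary and unknown, such balancers can approach the ideal throughput if and only if the graph is chordal bipartite.

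## 1 Introduction

Operators of server pools usually know the average volume of their traffic much better than its detailed statistics. This makes *insensitive* policies attractive, since their performance depends on job sizes only through the means. However, applications with different locality constraints have no reason to generate similar job sizes. A robust dimensioning rule should allow each job type its own size distribution.

Insensitive load balancing was introduced in [3], and its optimization with several arrival streams was studied in [12]. Comte [6] gave a deterministic implementation that needs no knowledge of the rates, extending the longest-idle-server policy of [1]. In her model, the *type* of a job lists the *classes* it may join, and its class determines its servers. Available tokens wait in a single bucket, and each job takes the oldest one that it can use. The main result of [6] is a product-form stationary distribution that is insensitive to the size distribution within each class. Simulations suggested that insensitivity also holds within each type, and a proof was left for future work.

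Later extensions of this product form [7, 8] assume exponential sizes, and the performance analyses of [5, 13] concern a single type. To our knowledge, the question has remained open.

Our main contribution is a token mechanism that is exactly insensitive within each type, on an arbitrary compatibility graph (Theorem 1). Like that of [6], it has finitely many states and is given neither the arrival rates nor the capacities. It also has a performance guarantee. If the types have a common mean size, as in [6], its stationary average blocking probability exceeds the max-flow lower bound by at most $\varepsilon$, uniformly over all rates and capacities. The mechanism is randomized, processes each job on a single server, and uses up to $(2N/\varepsilon)^{O(1/\varepsilon)}$ tokens for each of the $N$ servers.

We complete this result in three ways.

- The mechanism of [6] cannot be used instead. Unless the compatibility sets are pairwise equal or disjoint, its blocking probabilities are sensitive to type-dependent distributions, even with unit means (Theorem 3). This answers the question of [6], with or without parallel processing.
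- Many tokens are necessary. On some graphs with $N=\varepsilon^{-1/4}$ servers, every finite-state balancer with the same insensitivity and guarantee needs $2^{N-1}-1$ tokens at some server (Theorem 4).
- The common mean can be dropped exactly on the chordal bipartite graphs. On these graphs, a deterministic mechanism approaches the ideal throughput for all unknown means (Theorem 2). On any other graph, no finite-state type-insensitive balancer does (Theorem 5). Both statements concern pools without parallel processing.

Apart from [6], the closest work we know is [9], which optimizes balanced admission policies by linear programming and by reinforcement learning. Our mechanism has no training phase and no vanishing step size. It is one fixed Markov chain, and its exact stationary distribution includes the adaptation. Combining simple insensitive policies through their balance functions is an idea of [3, 12], and we move between policies by the Metropolis–Hastings rule [10]. The new ingredient is a choice of token numbers and weights that concentrates this mixture on policies suited to the unknown capacities.

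**Organization of the paper.** Section 2 recalls the model and the link between insensitivity and partial balance. Section 3 presents our two mechanisms. Section 4 gives the impossibility results, one of which is proved in the appendix.

## 2 Insensitivity

### 2.1 Model

We use the model of [6], with $N$ classes and $K$ types. Type-$k$ jobs arrive as an independent Poisson process of rate $\nu_k>0$, and $\bar\nu=\sum_k\nu_k$. They may be assigned to the classes of a non-empty set $\mathcal I_k$. We let $\mathcal K_i\ne\emptyset$ denote the set of types compatible with class $i$. A compatible pair $e=(i,k)$ is called an *edge*.

Let $z_e$ be the number of type-$k$ jobs in class $i$, and let $x_i=\sum_k z_{ik}$. We identify $e$ with the corresponding unit vector, also written $e_{ik}$. We write $\nu^z=\prod_{(i,k)}\nu_k^{z_{ik}}$, and likewise for other vectors indexed by types.

**Job sizes.** Sizes are independent. A job on edge $(i,k)$ has size distribution $F_{ik}$, with mean $m_k>0$, and the traffic intensity of type $k$ is $\rho_k=\nu_km_k$. All distributions are of phase type, a dense family that contains the Cox distributions used in [6]. We allow an atom at zero, in which case a job of size zero leaves as soon as it is accepted.

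**Resource allocation.** Servers are shared according to balanced fairness [4]. There is a positive function $\Phi$, with $\Phi(0)=1$, such that each class-$i$ job is served at rate $\Phi(x-e_i)/(x_i\Phi(x))$. When $z_e>0$, the total service rate of the jobs on edge $e$ is therefore
$$
d_e(z)=\frac{\Psi(z-e)}{\Psi(z)},\qquad\text{where}\quad \Psi(z)=\Phi(x)\prod_i\frac{x_i!}{\prod_k z_{ik}!}.
$$
We set $d_e(z)=0$ when $z_e=0$. If $\beta_k$ is the stationary blocking probability of type $k$, the *throughput* is
$$
\theta=\sum_k\rho_k(1-\beta_k)=\sum_e\mathbb E[d_e(z)].
$$

### 2.2 Partial balance

A *balancer* has a finite set of states $(z,h)$, where $h$ is its memory. It is specified by three families of matrices:

- $A_e$, for $e=(i,k)$, gives the probability that a type-$k$ arrival is assigned to class $i$ and leads to a given state;
- $B_k$ does the same for a blocked type-$k$ arrival;
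- $D_e$ gives the law of the state after a departure from edge $e$, and has zero rows where $z_e=0$.

These matrices do not depend on the rates, the capacities or the size distributions. We assume that the state process is irreducible when sizes are exponential.

The balancer is *type-insensitive* if, for all rates, capacities and means, the stationary distribution of $(z,h)$ is the same for every choice of the $F_{ik}$ with these means. This covers both class-dependent and type-dependent distributions.

The next lemma is a form of the classical equivalence between insensitivity and partial balance [15, 17]. We include a proof in our setting.

**Lemma 1.** *A balancer is type-insensitive if and only if, for each $\nu$, there is a nonzero row vector $w\ge0$ such that*
$$
\nu_k\,(wA_e)(z,h)=w(z,h)\quad\text{whenever } z_e>0,\ e=(i,k), \tag{1}
$$
$$
\sum_e wD_e+\sum_k\nu_k\,wB_k=\bar\nu\,w. \tag{2}
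$$
*In this case, for all capacities and means,*
$$
\pi(z,h)\propto w(z,h)\,\Psi(z)\,m^z. \tag{3}
$$

*Proof.* Assume (1) and (2). For an edge $e$, let $\alpha_p$, $r_p$ and $P_{qp}$ be the initial probabilities, rates and routing probabilities of the phases of $F_e$. Let $v_{ep}$ be the mean work done in phase $p$. Then $\sum_pv_{ep}=m_k$ and $r_pv_{ep}=\alpha_p+\sum_qr_qv_{eq}P_{qp}$. For the vector $\mathbf z=(z_{ep})$ of job counts by phase, set
$$
\tilde\Psi(\mathbf z)=\Phi(x)\prod_ix_i!\prod_{e,p}\frac{v_{ep}^{z_{ep}}}{z_{ep}!}.
$$

We check that $w\tilde\Psi$ is invariant. Suppose $z_{ep}>0$, and obtain $\mathbf z'$ by removing one job from this phase. The flow out of $(\mathbf z,h)$ due to completions of the phase is $r_pv_{ep}w(z,h)\tilde\Psi(\mathbf z')$. By (1), the flow into $(\mathbf z,h)$ due to entries into the phase is $(\alpha_p+\sum_qr_qv_{eq}P_{qp})w(z,h)\tilde\Psi(\mathbf z')$, which is the same.

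The inflow due to departures from $e$, including jobs of size zero, is $(wD_e)(z,h)\tilde\Psi(\mathbf z)$, because the exit probabilities sum to one. Hence (2) balances the remaining flows. The stationary distribution is unique, since every state leads to an empty state and the empty states communicate. Summing over phases gives (3).

Conversely, let $\pi$ be the stationary distribution for exponential sizes, and set $w=\pi/(\Psi m^z)$. Fix $e=(i,k)$. Let $a=\nu_k\pi A_e$ be the vector of inflows due to arrivals on $e$, and let $b=\pi d_e/m_k$ be the vector of outflows due to departures from $e$.

Now let sizes on $e$ be zero with probability $1/2$, and exponential with mean $2m_k$ otherwise. The distribution $\pi$ is still stationary. Subtracting the two systems of balance equations gives $(a-b)(I-D_e)=0$. The matrix $D_e$ is nilpotent, so $a=b$, which is (1). Removing these equal flows from the global balance equations leaves (2). ∎

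**Balance function.** Let $w(z)=\sum_hw(z,h)$. Summing (1) over the memory gives
$$
\sum_{i\in\mathcal I_k}w(z+e_{ik})\le\nu_k\,w(z), \tag{4}
$$
with equality if type $k$ is never blocked when the job counts are $z$. In particular, $w(0)>0$. Note that $w$ depends neither on the capacities nor on the means.

### 2.3 The single-bucket mechanism

In [6], class $i$ has $\ell_i\ge1$ tokens, and the memory is the sequence $t$ of the classes of the available tokens. An arriving job takes the first compatible token, or is blocked if there is none. A released token goes to the end of the sequence.

Let $\nu(\mathcal A)$ be the total arrival rate of the types compatible with some class of $\mathcal A$. It is shown in [6] that, for unit-mean size distributions that depend only on the class,
$$
\pi(x,t)\propto\Phi(x)\Lambda(t),\qquad\text{where}\quad\Lambda(t)=\prod_p\frac1{\nu(\{t_1,\dots,t_p\})}. \tag{5}
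$$

## 3 Load balancing

### 3.1 Model

We now consider pools *without parallel processing*. Class $i$ is a processor-sharing server of capacity $\mu_i>0$, so that $\Phi(x)=\prod_i\mu_i^{-x_i}$.

A *cover* is a set $\mathcal A$ of servers and a set $\mathcal D$ of types that together meet every edge. By the max-flow min-cut theorem, the largest throughput compatible with the capacities and traffic intensities is
$$
\theta^*=\min_{\text{covers }(\mathcal A,\mathcal D)}\Big(\sum_{i\in\mathcal A}\mu_i+\sum_{k\in\mathcal D}\rho_k\Big). \tag{6}
$$
Suppose that the means are equal. The average blocking probability $\beta=\sum_k\nu_k\beta_k/\bar\nu$ is then $1-\theta/\sum_k\rho_k$, and no policy can bring it below $\beta^*=1-\theta^*/\sum_k\rho_k$.

A general pool of [6] reduces to this case if we connect each type to all the servers of its compatible classes and run each job on one of them. This gives up parallel processing but leaves $\theta^*$ unchanged.

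### 3.2 Randomized token mechanism

Each server has a *level*, which determines its share of the traffic and its number of tokens. Moving up one level increases the share slightly and halves the number of tokens. The update rule favors high levels. On the other hand, an overloaded server gives its level a stationary weight that is exponential in its number of tokens. Together, these two effects select a level just above the capacity of the server, whenever enough traffic is available.

**Levels.** Fix $\varepsilon\in(0,1)$, and let $\eta=\varepsilon/21$ and $\delta=\eta/N$. Define the shares
$$
u_0=0,\qquad u_j=\delta\,\mathrm e^{(j-1)\eta}\quad(j\ge1),
$$
and let $J$ be the first index such that $u_J>1$. Let $M$ be the smallest positive integer such that
$$
(n+1)\,\mathrm e^{-\eta n/2}\le\delta\quad\text{for all } n\ge M. \tag{7}
$$
Then $1/\eta\le M=O(\eta^{-1}\log(1/\delta))$. A server at level $j\in\{0,\dots,J\}$ has $n_j=M2^{J-j}$ tokens. Since $J\le2+\eta^{-1}\log(1/\delta)$, the largest number of tokens is $\ell=n_0=(2N/\varepsilon)^{O(1/\varepsilon)}$.

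**Memory.** Set $\xi=\delta/(2N\ell)$ and $C=(J+1)^N(\mathrm e/\delta)^{N\ell}$. Choose an integer $R$ such that
$$
C\,2^K\mathrm e^{-R\xi^2/2}\le\eta. \tag{8}
$$
The memory is a pair $h=(\kappa,j)$, where $\kappa$ is a list of $R$ types and $j=(j_1,\dots,j_N)$ is the vector of levels. Let $\hat f_k$ be the frequency of type $k$ in $\kappa$.

We call $h$ *feasible* if there are numbers $q_{ik}\ge0$, indexed by the edges, such that $\sum_iq_{ik}\le1$ for each $k$ and $\sum_k\hat f_kq_{ik}=u_{j_i}$ for each $i$. By the max-flow min-cut theorem, this is equivalent to
$$
\sum_{i\in\mathcal A}u_{j_i}\le\hat f(\mathcal A)\quad\text{for every set }\mathcal A\text{ of servers}, \tag{9}
$$
where $\hat f(\mathcal A)$ is the total frequency of the types compatible with some server of $\mathcal A$. For each feasible $h$, fix one such $q$, with $q_{ik}=0$ whenever $j_i=0$, and let
$$
p_{ik}=\delta+(1-\eta)q_{ik}.
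$$
Since $N\delta=\eta$, we have $\sum_{i\in\mathcal I_k}p_{ik}\le1$. Finally, define
$$
L_h(z)=\prod_i\Big(\mathrm e^{-\eta n_{j_i}}\,\mathbf 1\{x_i\le n_{j_i}\}\prod_{k\in\mathcal K_i}p_{ik}^{z_{ik}}\Big)
$$
if $h$ is feasible, and $L_h=0$ otherwise. The states are the pairs $(z,h)$ such that $L_h(z)>0$.

**Assignment.** A type-$k$ job selects server $i\in\mathcal I_k$ with probability $p_{ik}$ and takes one of its tokens. It is blocked if it selects no server, or if the selected server has no token left.

**Update.** The memory may change whenever a job leaves, whether served or blocked. Let $k$ be the type of this job, and let $z$ count the jobs that remain. We form a proposal $h'$ by overwriting a uniformly chosen entry of $\kappa$ with $k$ and drawing a level vector uniformly from $\{0,\dots,J\}^N$. We adopt it with probability $\min(1,L_{h'}(z)/L_h(z))$.

These rules involve only the graph and $\varepsilon$.

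**Theorem 1.** *Consider any pool without parallel processing and any $\varepsilon\in(0,1)$. The above mechanism is type-insensitive, with stationary distribution*
$$
\pi(z,h)\propto\Psi(z)\,\rho^z\,L_h(z)\prod_{r=1}^R\nu_{\kappa_r}. \tag{10}
$$
*If all types have the same mean size, then $\beta\le\beta^*+\varepsilon$ for all arrival rates, capacities and size distributions.*

We prove the theorem in four steps.

**Stationary distribution.** Departures lead from any state to an empty state. A single job entering and leaving the empty system can produce any feasible proposal that uses its type, so the empty states communicate. Every state $(z,h)$ is reached from $(0,h)$ by arrivals. The process is thus irreducible.

Let $w(z,h)=\nu^zL_h(z)\prod_r\nu_{\kappa_r}$. An accepted arrival leaves $h$ unchanged and multiplies $w$ by $\nu_kp_{ik}$, which gives (1).

For each type $k$, the sum $\sum_iw(z+e_{ik},h)$ equals $\nu_kw(z,h)$ times the acceptance probability. Adding the term for blocked arrivals gives $\nu_kw(z,h)$. So (2) says that $w(z,\cdot)$ is invariant under an update in which $k$ is drawn with probability $f_k=\nu_k/\bar\nu$. The proposal of this update is reversible with respect to $\prod_rf_{\kappa_r}$. The adoption probability then makes the update reversible with respect to $L_h(z)\prod_rf_{\kappa_r}$. This proves (2), and Lemma 1 gives (10).

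From now on the means are equal. We choose the unit of work so that $\rho_k=f_k$. In memory state $h$, server $i$ is offered the traffic $\lambda_i=\sum_kf_kp_{ik}$. Summing (10) over $z$ gives
$$
\pi(h)\propto Z(h)\prod_rf_{\kappa_r},\qquad\text{where}\quad Z(h)=\prod_i\Big(\mathrm e^{-\eta n_{j_i}}\sum_{x=0}^{n_{j_i}}(\lambda_i/\mu_i)^x\Big) \tag{11}
$$
for feasible $h$. Given $h$, the law of $x_i$ is proportional to $(\lambda_i/\mu_i)^{x_i}$ on $\{0,\dots,n_{j_i}\}$.

**Accuracy of the list.** The level vector $0$ is feasible for every list. Its function $L_0$, and hence its weight $Z_0$, do not depend on the list. For all $h$ and $z$, we have $L_h(z)\le(\mathrm e/\delta)^{N\ell}L_0(z)$. Therefore
$$
Z_0\le\sum_jZ(\kappa,j)\le CZ_0\quad\text{for every }\kappa.
$$
By (11), the law of $\kappa$ is at most $C$ times that of $R$ independent samples from $f$. Applying Hoeffding's inequality to each set of types and using (8), we obtain
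$$
\mathbb P\big(\|\hat f-f\|_1>\xi\big)\le\eta. \tag{12}
$$

**Selection of the levels.** Condition on a list such that $\|\hat f-f\|_1\le\xi$. For a level $g$, define
$$
\bar\lambda_i(g)=\delta\sum_{k\in\mathcal K_i}f_k+(1-\eta)u_g,\qquad W_i(g)=\mathrm e^{-\eta n_g}\sum_{x=0}^{n_g}\big(\bar\lambda_i(g)/\mu_i\big)^x.
$$
If $j_i=0$, then $\lambda_i=\bar\lambda_i(0)$. Otherwise, $|\lambda_i-\bar\lambda_i(j_i)|\le(1-\eta)\xi$ and $\bar\lambda_i(j_i)\ge(1-\eta)\delta$. In both cases,
$$
\big|\lambda_i/\bar\lambda_i(j_i)-1\big|\le\frac1{2N\ell}. \tag{13}
$$
Hence, for each feasible $j$, the weight $Z(\kappa,j)$ is within a factor $2$ of $\prod_iW_i(j_i)$.

Write $n=n_{j_i}$ and $r=\bar\lambda_i(j_i)/\mu_i$. We say that server $i$ is *too low* if $r\le1$ and $j+e_i$ is feasible. In this case, by (7),
$$
\frac{W_i(j_i)}{W_i(j_i+1)}\le\frac{(n+1)\mathrm e^{-\eta n}}{\mathrm e^{-\eta n/2}}\le\delta.
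$$
We say that server $i$ is *too high* if $r\ge\mathrm e^{4\eta}$ and $j_i\ge2$. In this case $j-e_i$ is feasible and $\bar\lambda_i(j_i-1)\ge\mathrm e^{-\eta}\bar\lambda_i(j_i)$, so that
$$
\frac{W_i(j_i)}{W_i(j_i-1)}\le\frac{(n+1)\mathrm e^{-\eta n}r^n}{\mathrm e^{-2\eta n}(r\mathrm e^{-\eta})^{2n}}=(n+1)\Big(\frac{\mathrm e^{3\eta}}r\Big)^n\le\delta.
$$

The maps $j\mapsto j\pm e_i$ are injective, so each of these $2N$ events has conditional probability at most $4\delta$. Call $h$ *good* if $\|\hat f-f\|_1\le\xi$ and no server is too low or too high. By (12), $h$ is good with probability at least $1-9\eta$.

**Throughput.** Fix a good $h$, and let $U=\sum_iu_{j_i}\le1$. We compare both the conditional throughput and $\theta^*$ with $U$.

Given $h$, the mean service rate of server $i$ is
$$
\mu_i\,\mathbb P(x_i>0\mid h)=\lambda_i\,\mathbb P(x_i<n_{j_i}\mid h)\ge\frac{n_{j_i}}{n_{j_i}+1}\min(\lambda_i,\mu_i).
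$$
The inequality holds because the least likely value of $x_i$ is $0$ if $\lambda_i\ge\mu_i$, and $n_{j_i}$ otherwise. If $j_i\ge2$, then $\min(\lambda_i,\mu_i)\ge(1-4\eta)\bar\lambda_i(j_i)$, by (13) and because server $i$ is not too high. Since $n_{j_i}\ge1/\eta$, its mean service rate is at least $(1-6\eta)u_{j_i}$. The servers at levels $0$ and $1$ contribute at most $N\delta=\eta$ to $U$. The conditional throughput is therefore at least
$$
(1-6\eta)(U-\eta)\ge U-7\eta. \tag{14}
$$

Now consider the slack $s(\mathcal A)=\hat f(\mathcal A)-\sum_{i\in\mathcal A}u_{j_i}$. It is nonnegative and submodular, hence subadditive. If $\bar\lambda_i(j_i)\le\mu_i$, then $j+e_i$ is infeasible, because server $i$ is not too low. By (9), there is then a set $\mathcal A_i\ni i$ such that
$$
s(\mathcal A_i)<u_{j_i+1}-u_{j_i}\le\delta+2\eta u_{j_i}.
$$
The union $\mathcal B$ of these sets satisfies $s(\mathcal B)\le3\eta$. Each server $i\notin\mathcal B$ satisfies $\mu_i<\bar\lambda_i(j_i)\le\delta+u_{j_i}$. The servers outside $\mathcal B$ and the types compatible with $\mathcal B$ form a cover, so (6) gives
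$$
\theta^*\le\hat f(\mathcal B)+\xi+\sum_{i\notin\mathcal B}(\delta+u_{j_i})\le U+5\eta.
$$

By (14), the conditional throughput is at least $\theta^*-12\eta$ for every good $h$. As $\theta^*\le1$, we conclude that $\theta\ge\theta^*-21\eta$, that is, $\beta\le\beta^*+\varepsilon$. ∎

### 3.3 Deterministic token mechanism

The list $\kappa$ counts jobs rather than work, which is why the guarantee of Theorem 1 needs a common mean. We now remove this assumption for *chordal bipartite* graphs, that is, graphs with no induced cycle of length six or more. These include forests, nested compatibility sets, and both pools studied numerically in [6].

By [11], the servers and types of such a graph can be numbered so that
$$
i<i',\quad k<k',\quad(i,k),(i,k'),(i',k)\text{ are edges}\quad\Longrightarrow\quad(i',k')\text{ is an edge}. \tag{15}
$$
These orderings underlie the greedy solution of transportation problems [2, 11]. Population sizes in a closed network act as weights in the sharing of capacity [16], so we imitate the greedy order with geometrically spaced token numbers.

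**Queueing model.** Fix an integer $Q\ge2$. Each type $k$ has its own bucket, which contains $n_{ik}=Q^{N+K+1-i-k}$ tokens for each server $i\in\mathcal I_k$. A job takes the first token of its bucket and returns it to the end of this bucket on completion. It is blocked if the bucket is empty. A server holds at most $2Q^{N+K-1}$ jobs.

**Stationary distribution.** Let $y_e=n_e-z_e$ and $Y_k=\sum_iy_{ik}$. The vector $w=\prod_k\nu_k^{-Y_k}$ satisfies (1) and (2), so the mechanism is type-insensitive. This also follows from [6], by giving each edge its own class. Summing (3) over the orders of the buckets gives $\pi(z)\propto\Psi(z)m^z\prod_k\big(\nu_k^{-Y_k}Y_k!/\prod_iy_{ik}!\big)$. Consequently,
$$
\pi(z)\,a_e(z)=\pi(z+e)\,d_e(z+e),\qquad\text{where}\quad a_e(z)=\rho_k\,y_e/Y_k, \tag{16}
$$
with $a_e(z)=0$ if $Y_k=0$. What is new is the following guarantee.

**Theorem 2.** *In a pool without parallel processing whose graph is chordal bipartite, this mechanism satisfies $\theta\ge(1-9/Q)\,\theta^*$ for all arrival rates, capacities, means and size distributions.*

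*Proof.* Suppose that each edge is labelled *high* or *low*. We say that $(i,k)$ is *dominated at its server* if some edge $(i,k')$ with $k'<k$ is high. We say that it is *dominated at its type* if some edge $(i',k)$ with $i'<i$ is low. We claim that there is a cover $(\mathcal A,\mathcal D)$ such that:

- each server of $\mathcal A$ has a high edge, and each type of $\mathcal D$ has a low edge;
- each edge between $\mathcal A$ and $\mathcal D$ is dominated at its server or at its type.

We use induction on the number of vertices, the claim being trivial without edges. Take an edge $(i,k)$ that minimizes $i+k$. By symmetry, we may assume that it is high. Then all other edges at server $i$ are dominated.

Remove server $i$ and take a cover $(\mathcal A,\mathcal D)$ of the remaining graph with the two properties. We may assume that it is inclusion-minimal, since shrinking a cover preserves these properties. If $k\notin\mathcal D$, we add $i$ to $\mathcal A$. If $k\in\mathcal D$, minimality gives an edge $(i',k)$ with $i'\ne i$ and $i'\notin\mathcal A$. By (15), every type compatible with $i$ is compatible with $i'$, and so belongs to $\mathcal D$. Thus $(\mathcal A,\mathcal D)$ already covers the whole graph. This proves the claim, and we fix one such cover for each labelling.

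Draw $s$ uniformly from $[1/3,2/3]$, independently of the state. In state $z$, label $e$ high if $z_e\ge sn_e$, and low otherwise. Let $(\mathcal A(z),\mathcal D(z))$ be the associated cover. Its servers are busy and its types have non-empty buckets. By (6),
$$
\theta^*\le\sum_{e=(i,k)}\big(d_e(z)\mathbf 1\{i\in\mathcal A(z)\}+a_e(z)\mathbf 1\{k\in\mathcal D(z)\}\big).
$$
Taking expectations and using (16), we get
$$
\theta^*\le\sum_{e=(i,k)}\sum_z\pi(z)a_e(z)\,\mathbb E_s\big[\mathbf 1\{i\in\mathcal A(z+e)\}+\mathbf 1\{k\in\mathcal D(z)\}\big].
$$

The weights $\pi(z)a_e(z)$ sum to $\theta$. The bracket is at most $1$, unless $z$ and $z+e$ have different labellings or $e$ is dominated. The labellings differ with probability at most $3/n_e\le3/Q$.

If $e'$ is the first high edge of a server, it holds at least $n_{e'}/3$ jobs, while the later edges of this server hold at most $n_{e'}/(Q-1)$ in total. So the edges dominated at their server account for a fraction at most $3/(Q-1)$ of $\sum_ed_e$. In the same way, the edges dominated at their type account for a fraction at most $3/(Q-1)$ of $\sum_ea_e$. Whether $e$ is dominated does not depend on $z_e$. Using (16) once more, we obtain
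$$
\theta^*\le\Big(1+\frac3Q+\frac6{Q-1}\Big)\theta\le\frac{Q+8}{Q-1}\,\theta,
$$
which implies the result. ∎

## 4 Impossibility results

### 4.1 A single bucket

We return to general pools, with parallel processing and balanced fairness. If the sets $\mathcal I_k$ are not pairwise equal or disjoint, there are types $a$ and $b$ such that
$$
\mathcal I_a\cap\mathcal I_b\ne\emptyset\qquad\text{and}\qquad\mathcal I_a\not\subseteq\mathcal I_b. \tag{17}
$$

**Theorem 3.** *Consider the single-bucket mechanism, with any token numbers, capacities and arrival rates $\nu$.*

1. *If the sets $\mathcal I_k$ are pairwise equal or disjoint, then (5) holds for all type-dependent size distributions with unit mean.*
2. *If $a$ and $b$ satisfy (17), there are two families $(F_k)$ and $(F'_k)$ of hyperexponential distributions with unit mean that give different values of $\beta_a$ under the arrival rates $\tau\nu$, for all but finitely many $\tau>0$.*

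In the first case, all types compatible with a class make the same choice of token. The sizes within this class are then independent samples of a fixed mixture, and the result of [6] applies. The second part is proved in the appendix. We also show there that the ratio of the two blocking probabilities can be exponential in the number of tokens.

The mechanisms of Section 3 sometimes block a job while a compatible server has room. This feature is necessary.

**Proposition 1.** *Assume (17). No type-insensitive balancer both enforces limits $x_i\le\ell_i$, with $\ell_i\ge1$, and accepts every job that has a compatible class below its limit.*

*Proof.* Consider an auxiliary experiment without departures, which starts empty and assigns a type-$k$ job to class $i$ with probability $w(z+e_{ik})/(\nu_kw(z))$. By (4), a job is accepted whenever a compatible class has room. The probability of a sequence of assignments depends only on its final state.

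Offer $\sum_{i\in\mathcal I_b}\ell_i$ jobs of type $b$, followed by one job of type $a$. All are accepted with probability one. The same therefore holds when the type-$a$ job comes first, so this job never joins $\mathcal I_b$. Thus $w(e_{ia})=0$ for $i\in\mathcal I_a\cap\mathcal I_b$, and (4) gives $w(z)=0$ whenever $z_{ia}>0$. But offering only type-$a$ jobs eventually fills class $i$, a contradiction. ∎

### 4.2 Number of tokens

Consider $N$ processor-sharing servers, with one type for each set of one or two servers. All arrival rates and means equal $1$. If $\mu_i=i$ for each $i$, then all traffic can be carried by sending each type to its fastest server. Hence $\beta^*=0$ whenever the capacities are a permutation of $1,\dots,N$.

**Theorem 4.** *Let $N$ be large enough. Suppose that a type-insensitive balancer for this pool satisfies $\beta\le N^{-4}$ for every such permutation. Then it has a state in which some server holds at least $2^{N-1}-1$ jobs.*

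*Proof.* Let $\bar w$ be the sum of the images of $w$ under all permutations of the servers. It is symmetric and, by (4), nonincreasing in each coordinate. Take $\mu_i=i$, and let $\mathbb P$ be the law proportional to $\bar w\Psi$. Since $w$ does not depend on the capacities, $\mathbb P$ is a mixture of relabelled stationary distributions. Each of them loses at most $N^{-2}$ units of traffic. The total traffic equals the total capacity, so
$$
\mathbb P(x_i=0)\le N^{-2}/i.
$$

Call a job at server $i$ *misplaced* if it is compatible with a faster server. The types contained in $\{1,\dots,i\}$ bring exactly the capacity of these servers. The misplaced jobs at server $i$ therefore receive a mean service rate of at most $N^{-2}$. Let $\alpha=N^{-3/2}$, and let $C_i$ be the event that server $i$ holds at most $\alpha x_i$ misplaced jobs. Markov's inequality gives $\mathbb P(C_i^c)\le N^{-1/2}/i$.

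Server $i$ has $N$ compatible types, of which $N-i$ are misplaced. The number of sequences of $x$ such types with at most $\alpha x$ misplaced entries is at most
$$
N^{3\alpha x}\big(i+(N-i)N^{-3}\big)^x\le i^x\,\mathrm e^{x/(4N)}
$$
when $N$ is large. Emptying server $i$ does not decrease $\bar w$. Hence, for $i<N$,
$$
\mathbb P(C_i,\ x_i=x,\ x_{i+1}=y)\le\mathrm e^{x/(4N)}\,\mathbb P(x_i=0,\ x_{i+1}=y).
$$
By the symmetry of $\bar w$,
$$
\mathbb P(x_i=0,\ x_{i+1}=y)=\Big(\frac i{i+1}\Big)^y\mathbb P(x_i=y,\ x_{i+1}=0)\le\mathrm e^{-y/N}\,\mathbb P(x_i=y,\ x_{i+1}=0).
$$
We sum over $x\le2y$ and over $y$. Since $(2y+1)\mathrm e^{-y/(2N)}\le4N$, this yields
$$
\mathbb P(C_i,\ x_i\le2x_{i+1})\le4N\,\mathbb P(x_{i+1}=0)\le\frac4{N(i+1)}.
$$

The probability that $x_i\le2x_{i+1}$ for some $i<N$ is thus $O(N^{-1/2}\log N)$. So some state satisfies $x_i\ge2x_{i+1}+1$ for all $i<N$, and in this state $x_1\ge2^{N-1}-1$. ∎

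### 4.3 Unequal means

We finally prove the converse of Theorem 2.

**Theorem 5.** *Consider a pool without parallel processing whose graph is not chordal bipartite. There is a constant $c>0$, depending only on the graph, with the following property. For every type-insensitive balancer and all arrival rates, there are means and capacities such that $\theta\le(1-c)\,\theta^*$.*

*Proof.* Let $T$ be the set of types on an induced cycle of length $2n\ge6$, so that $n\le N$. We let the means of the other types tend to zero. By (3), and since $w(0)>0$, the stationary distribution converges to its restriction to the states without these types. Both $\theta$ and $\theta^*$ converge, so it is enough to establish a gap in this limit.

Call a server *private* if it is compatible with exactly one type of $T$, and *shared* if it is compatible with several. The remaining servers play no role. Let $X=N^{3n}$. For each $b\in T$, define scenario $b$ as follows:

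- the means are chosen so that $\rho_b=|\mathcal I_b|$ and $\rho_k=X$ for $k\in T\setminus\{b\}$;
- a private server of type $k$ has capacity $\rho_k/|\mathcal I_k|$;
- a shared server has capacity $1$ if it belongs to $\mathcal I_b$, and $nX$ otherwise.

All servers of $\mathcal I_b$ have capacity $1$. Every other type of $T$ has a server on the cycle outside $\mathcal I_b$. So all traffic can be carried, and $\theta^*=\sum_{k\in T}\rho_k\le nX$.

Let $Y$ be the number of jobs at shared servers. Let $V_b$ be the number of jobs at servers of $\mathcal I_b$ whose type is not $b$. Every job at a shared server is counted by some $V_b$, so $\sum_{b\in T}V_b\ge Y$.

By (3), the scenario affects the weight of a state only through one factor $\rho_k/\mu_i$ per job. At private servers, this factor is the same in all scenarios. The stationary distribution in scenario $b$ is thus proportional to $v(z)g_b(z)$, where $v$ does not depend on $b$ and
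$$
X^{V_b}N^{-Y}\le g_b(z)\le X^{V_b}N^{Y}.
$$

Let $G=\sum_zv(z)N^{2Y}$. For some $b$, the states with $V_b\ge Y/n$ contribute at least $G/n$ to this sum. On these states, $g_b\ge N^{2Y}$. On the states with $V_b<Y/(3n)$, we have $g_b\le N^{2Y}$, so their total weight in scenario $b$ is at most $G$. In this scenario, therefore,
$$
\mathbb P\big(V_b\ge Y/(3n)\big)\ge\frac1{n+1}.
$$

On this event, type $b$ is served at rate at most $\rho_b-1/(3n)$. Indeed, either $Y=0$ and a shared server of $\mathcal I_b$ is idle, or the other types receive a rate of at least $V_b/Y$ from the servers of $\mathcal I_b$. Hence $\theta^*-\theta\ge1/(3n(n+1))$ in the limit, and we may take $c=1/(4n^2(n+1)X)$. ∎

## 5 Conclusion

We have determined when the single-bucket mechanism is insensitive within each type, and we have built a finite-state token mechanism that has this property on every graph. For a common mean size, its average blocking probability is uniformly close to the ideal. For unknown means, type-insensitive balancers can approach the ideal throughput precisely on chordal bipartite graphs.

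Three questions remain. Our performance guarantees do not cover the parallel processing of a job by several servers. They concern the stationary regime, and we have not bounded the time needed to reach it. Finally, Theorems 1 and 4 leave a gap in the optimal number of tokens.

## References

[1] I. Adan and G. Weiss. A loss system with skill-based servers under assign to longest idle server policy. *Probability in the Engineering and Informational Sciences*, 26(3):307–321, 2012.

[2] I. Adler, A. J. Hoffman, and R. Shamir. Monge and feasibility sequences in general flow problems. *Discrete Applied Mathematics*, 44:21–38, 1993.

[3] T. Bonald, M. Jonckheere, and A. Proutière. Insensitive load balancing. *SIGMETRICS Perform. Eval. Rev.*, 32(1):367–377, 2004.

[4] T. Bonald and A. Proutière. Insensitive bandwidth sharing in data networks. *Queueing Systems*, 44(1):69–100, 2003.

[5] M. van der Boor and C. Comte. Load balancing in heterogeneous server clusters: Insights from a product-form queueing model. In *IWQoS*, 2021. arXiv:2109.00868.

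[6] C. Comte. Dynamic load balancing with tokens. In *IFIP Networking*, 2018. arXiv:1804.01783. Journal version in *Computer Communications*, 144, 2019.

[7] C. Comte and J.-P. Dorsman. Pass-and-swap queues. *Queueing Systems*, 98, 2021. arXiv:2009.12299.

[8] C. Comte, J.-P. Dorsman, and K. Gardner. Modelling skill-based queueing systems using pass-and-swap queues and Whittle networks. arXiv:2612.25243, 2026.

[9] C. Comte and P. Moyal. Admission control of quasi-reversible queueing systems: Optimization and reinforcement learning. arXiv:2505.16353, 2025.

[10] W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57(1):97–109, 1970.

[11] A. J. Hoffman, A. W. J. Kolen, and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM Journal on Algebraic and Discrete Methods*, 6(4):721–730, 1985.

[12] M. Jonckheere and J. Mairesse. Towards an Erlang formula for multiclass networks. *Queueing Systems*, 66(1):53–78, 2010.

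[13] M. Jonckheere and B. J. Prabhu. Asymptotics of insensitive load balancing and blocking phases. *SIGMETRICS Perform. Eval. Rev.*, 44(1):311–322, 2016.

[14] M. I. Reiman and B. Simon. Open queueing systems in light traffic. *Mathematics of Operations Research*, 14(1):26–59, 1989.

[15] R. Schassberger. Insensitivity of steady-state distributions of generalized semi-Markov processes with speeds. *Advances in Applied Probability*, 10(4):836–851, 1978.

[16] N. S. Walton. Proportional fairness and its relationship with multi-class queueing networks. *Annals of Applied Probability*, 19(6):2301–2333, 2009.

[17] P. Whittle. Partial balance and insensitivity. *Journal of Applied Probability*, 22(1):168–176, 1985.

## Appendix: Proof of the sensitivity

We prove the second part of Theorem 3.

**Assumptions.** Types $a$ and $b$ satisfy (17). Let $n=\sum_{i\in\mathcal I_a}\ell_i$, and let $x^*$ be equal to $\ell_i$ on $\mathcal I_a$ and to zero elsewhere. Start from an empty system with a given bucket order, and suppress departures. We say that a sequence of $n$ jobs *fills* $\mathcal I_a$ if each of them takes a token of a class in $\mathcal I_a$.

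**Outline of the proof.** We compute the leading term of $\beta_a$ in light traffic, in the spirit of [14]. It is a weighted probability of filling $\mathcal I_a$. Suitable size distributions put almost all the weight on sequences where the type-$a$ jobs come first, or on those where they come last. An exchange argument shows that the second order fills $\mathcal I_a$ strictly more often.

**Order of the bucket.** Identify tokens whose classes have the same type set $\mathcal K_i$. Filling $\mathcal I_a$ depends on the bucket only through this *reduced order*. Consider the chain on reduced orders that draws a type $k$ with probability $\nu_k/\bar\nu$ and moves the first compatible token to the end.

This chain is irreducible. To see this, we use the appendix of [6]. It shows that, under first-come first-served service and when the classes have distinct type sets, the process $(c,t)$ of held and available tokens is irreducible on all arrangements of the tokens. Apply this result to the merged classes and a single common server. A service completion leaves the concatenation $(t,c)$ unchanged, while an accepted arrival performs a move of our chain on it.

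We let $\sigma$ denote the stationary distribution of this chain. It is positive and does not depend on the job sizes.

**Light traffic.** Fix hyperexponential distributions with unit mean. We describe a phase by its rate $r$ and its contribution $\omega$ to the mean, so that its probability is $\omega r$. The bucket order and the list of jobs in arrival order, with their types, classes and phases, form a finite Markov chain. Its rates are affine in $\tau$, so $\beta_a$ is a rational function of $\tau$.

Let $\tau\to0$. Equating the flows between consecutive job counts shows that the states with $p$ jobs have probability $O(\tau^p)$. In particular, $\beta_a=\mathbb P(x=x^*)+O(\tau^{n+1})$. A job entering the empty system leaves before the next arrival with probability $1-O(\tau)$. The law of the reduced order in the empty system therefore converges to $\sigma$.

For a state with $p\ge1$ jobs, the balance equation equates the outflow by departures with the inflow by arrivals, up to $O(\tau^{p+1})$. Iterating this relation $n$ times gives
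$$
\lim_{\tau\to0}\frac{\beta_a}{\tau^n}=\bar\nu^n\,\mathbb E\Big[\mathbf 1\{\text{the jobs fill }\mathcal I_a\}\prod_{p=1}^n\frac{r_p}{\sum_{q\le p}r_qs_{qp}}\Big]. \tag{18}
$$
Here the bucket has its limiting law in the empty system. The $n$ jobs are independent of the bucket and of each other, with types drawn from $\nu/\bar\nu$ and phases drawn from the weights $\omega$ of their type. The phase of job $p$ has rate $r_p$, and $s_{qp}$ is the service rate of job $q$ when the first $p$ jobs are present.

The $p$-th factor in (18) is at most $1/s_{pp}$. Under balanced fairness, the product of these bounds telescopes to
$$
H=\Phi(x^*)\prod_ix_i^*!,
$$
whatever the order in which $\mathcal I_a$ is filled.

**Separating the time scales.** Let $\gamma\in(0,1)$, and let $\mathcal M$ be a set of $M$ positive integers. For each exponent $g\in\mathcal M$, create a phase with $r=\gamma^g$ and $\omega=(1-\gamma)/M$. Add one extra phase that has the remaining probability and contributes $\gamma$ to the mean. This defines a hyperexponential distribution with unit mean.

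In the family $(F_k)$, type $a$ uses the exponents $\{M+1,\dots,2M\}$ and all other types use $\{1,\dots,M\}$. In the family $(F'_k)$, the two sets are exchanged.

With probability at least $1-n\gamma-n^2/M$, no job in (18) is in the extra phase and all exponents are distinct. For such jobs, as $\gamma\to0$, the product in (18) tends to $H$ if the exponents are decreasing, and to $0$ otherwise. For fixed $M$, this convergence is uniform, as there are finitely many configurations.

The jobs are exchangeable. Sorting them by decreasing exponent puts the type-$a$ jobs first under $(F_k)$ and last under $(F'_k)$. It puts the other jobs in an order that is independent of their types. So, as $\gamma\to0$ and then $M\to\infty$, the right-hand side of (18) tends to
$$
\frac{H\bar\nu^n}{n!}P_{\mathrm{first}}\quad\text{under }(F_k),\qquad\frac{H\bar\nu^n}{n!}P_{\mathrm{last}}\quad\text{under }(F'_k). \tag{19}
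$$
Here $P_{\mathrm{first}}$ is the probability that $n$ independent jobs fill $\mathcal I_a$, starting from a reduced order of law $\sigma$, after the type-$a$ jobs have been moved to the front. The probability $P_{\mathrm{last}}$ is defined in the same way, with these jobs moved to the back.

**Exchanging the jobs.** Deleting jobs from the front of a sequence can only shrink the set of tokens taken, and any remaining job that was accepted is still accepted. This follows by induction along the sequence. With more tokens available, a job takes either the same token as before or one that had already been taken in the original run.

Suppose that the jobs fill $\mathcal I_a$ when type $a$ comes first. Offered alone, the other jobs are then all accepted into $\mathcal I_a$, and the type-$a$ jobs can afterwards take exactly its remaining tokens. So the jobs also fill $\mathcal I_a$ when type $a$ comes last.

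The converse fails with positive probability. Take one job of type $b$, $n-1$ jobs of type $a$, and a bucket that starts with all the tokens of $\mathcal I_a\cap\mathcal I_b$. By (17), there are between $1$ and $n-1$ of these tokens. If the type-$b$ job comes first, the jobs fill $\mathcal I_a$. If it comes last, all these tokens are gone, and they do not.

Hence $P_{\mathrm{last}}>P_{\mathrm{first}}$. By (19), we can fix $M$ and $\gamma$ so that the two families give different limits in (18). The difference of the two blocking probabilities is then a nonzero rational function of $\tau$, which has finitely many zeros. ∎

**An example.** Consider two servers with $\ell$ tokens each and two types with equal arrival rates. Type $a$ can use both servers, and type $b$ only server 1. Then $n=2\ell$, and the number $S$ of type-$b$ jobs is binomial with parameters $2\ell$ and $1/2$. We have $P_{\mathrm{last}}=\mathbb P(S\le\ell)\ge1/2$, while $P_{\mathrm{first}}$ is the probability that the last $S$ tokens all have class 1.

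By (5), $\sigma$ is proportional to $\Lambda$. Draw $t$ proportionally to $\Lambda$ among the sequences with counts $y$, where $1\le y_1\le y_2$, and let $\Lambda(y)$ be their total weight. The last token has class 1 with probability $\Lambda(y-e_1)/(\bar\nu\Lambda(y))$. By [6, §3.3], $\Lambda(y-e_1)/\Lambda(y)$ is the mean rate at which class-1 tokens are taken, so this probability equals $\frac12+\frac12\mathbb P(t_1=1)$. Sequences that start with class 1 have the smallest weight, so $\mathbb P(t_1=1)\le1/2$.

The last token thus has class 1 with probability at most $3/4$. Given this event, the rest of the sequence again has a law proportional to $\Lambda$. Iterating gives
$$
P_{\mathrm{first}}\le\mathbb E\big[(3/4)^S\big]=(7/8)^{2\ell}.
$$
By (19), at a sufficiently low load, two families of unit-mean distributions give values of $\beta_a$ whose ratio exceeds $\frac13(8/7)^{2\ell}$.
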